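\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}

\title{\LARGE\bf Energy Barriers and the Spectral Curve in Networks of Identical Linear Subsystems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case energy $E$ needed to steer $N$ identical multi-input multi-output subsystems through $M$ input ports is studied, for network and input matrices of bounded norm and subsystems without network-invariant modes. Two growth laws are obtained from the curve $\det(sI-A-\lambda BC)=0$. 1) On a fixed horizon, every network satisfies $\log E\ge(2\kappa-o(1))\ell\log\ell$, where $\ell$ is the controllability index of the graph and $\kappa$ is a rational number read from the components of the curve. Equality holds whenever the graph's $\ell$-step controllability matrix has an at most exponentially large right inverse. 2) On an unrestricted horizon, undirected networks with a limiting eigenvalue distribution satisfy $\log(1+E)\ge(2\gamma-o(1))N/M$, where $\gamma$ is the supremum of a Green potential on the stable half of the curve. For fixed $M$ and regularly spaced graph eigenvalues, random input matrices attain this bound. So do a fixed number of actuated nodes in a Gaussian-weighted complete graph, and suitably placed actuated nodes in a chain. For a minimal subsystem, almost every protocol is shown to minimize $\kappa$.
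\end{abstract}

\section{Introduction}

Identical linear subsystems coupled through a weighted graph are a standard model for oscillator arrays and for teams of agents \cite{wu,pecora}. Studies of their controllability aim to separate the role of the graph from that of the subsystem \cite{wang,hao,xr}. Xue and Roy \cite{xr} achieved such a separation for diagonalizable network matrices, when couplings and external inputs enter a subsystem $(C,A,B)$ through the same channels. If some number is an eigenvalue of $A+\lambda BC$ for all $\lambda$ (a \emph{network-invariant mode}), a positive fraction of the nodes must be actuated. All other coincidences of eigenvalues (\emph{special-repeat modes}) are harmless, and controllability of the graph then suffices.

A controllable network may still need an enormous input. For scalar nodes, Pasqualetti, Zampieri and Bullo \cite{pzb} proved lower bounds on the energy that are exponential in the number $N/M$ of nodes per input, and Olshevsky \cite{olsh} obtained lower bounds in terms of logarithmic capacity. Yan \emph{et al.} \cite{yan} reported exponential growth in $N/M$ on the basis of approximations and simulations, and \cite{klick} relates the energy for a single target to graph distance. Related estimates for Gramians are given in \cite{asz,bt}, and for one scalar input the classical inverse of a Cauchy matrix is available. For a fixed system, Seidman \cite{seid} determined the growth of the energy as the horizon shrinks. To our knowledge, the exact rate of growth with network size has not been determined for multi-channel subsystems, nor for scalar nodes with several generic inputs.

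The purpose of this paper is to determine this rate. The subsystem is found to enter only through its \emph{spectral curve} $\det(sI-A-\lambda BC)=0$. Network-invariant modes are the components of the curve on which $s$ is constant. We treat every subsystem that has no such component, and network and input matrices of bounded norm. There are two main outcomes.
\begin{enumerate}
\item On a fixed horizon the energy is at least $\ell^{(2\kappa-o(1))\ell}$. Here $\ell\ge N/M$ is the controllability index of the graph, and $\kappa$ is the largest ratio of $s$-degree to $\lambda$-degree among the components of the curve. The bound is attained if the graph's own controllability matrix is at most exponentially close to singular (Theorem~\ref{th:fixed}). Directed and defective network matrices are allowed.
\item If the horizon is unrestricted, undirected networks with a limiting eigenvalue distribution need energy at least $e^{(2\gamma-o(1))N/M}$ whenever an explicit constant $\gamma$, defined by the Green function of the curve, is positive (Theorem~\ref{th:free}). For fixed $M$ and under a regularity condition on the graph's eigenvalues, a random input matrix attains this rate (Theorem~\ref{th:random}).
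\end{enumerate}
The distinction drawn in \cite{xr} between built networks and multi-agent systems persists at this level. A hardwired interface can raise $\kappa$ without destroying controllability, while almost every designed protocol gives the least possible value.

Several tools are borrowed. The link between control cost and tangential interpolation is well known, see e.g. \cite{jpp}. Viewing a rational matrix as a sheaf on a curve in $\mathbb P^1\times\mathbb P^1$ is familiar in integrable systems \cite{bs}. Conditioning on all rows but one is a standard device for random matrices \cite{rv}. The step that joins them here is Lemma~\ref{lem:input}, which converts a steering scheme for the graph into one for the network.

Section II describes the model. Section III develops the obstruction and the input construction on which both laws rest, and Section IV proves the laws.

\section{Model}

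We consider the network of \cite{xr}, namely $\dot x=\cA x+\cB u$ with
\begin{equation}
\cA=I_N\otimes A+G\otimes BC,\qquad \cB=S\otimes B .
\end{equation}
The \emph{subsystem model} consists of $A\in\RR^{n\times n}$, $B\in\RR^{n\times m}$ and $C\in\RR^{m\times n}$. It is fixed throughout, and is assumed to have no network-invariant modes. The \emph{global model} consists of $G\in\RR^{N\times N}$ and $S\in\RR^{N\times M}$. It varies subject to
\[
\|G\|\le R,\qquad \|S\|\le1 ,
\]
where $R$ is fixed. Actuating $M$ nodes corresponds to taking distinct coordinate vectors as the columns of $S$. We put $A_\lambda=A+\lambda BC$ and $\cG=G\otimes I_n$, and note that $\cG$ commutes with $\cA$. We also fix $\alpha>\|A\|+R\|BC\|$. The letter $c$ denotes positive constants that do not depend on the global model or its size.

After reversing time in the input, the state reached from the origin at time $T$ is $\int_0^Te^{t\cA}\cB u(t)\,dt$. The least energy $\|u\|_{L^2}^2$ that suffices for every target of unit norm is
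\[
E_T=\|W_T^{-1}\|,\qquad W_T=\int_0^Te^{t\cA}\cB\cB^{\top}e^{t\cA^{\top}}dt ,
\]
with $E_T=\infty$ if $W_T$ is singular. Allowing complex targets and inputs does not change $E_T$. The energy for an unrestricted horizon is $E_\infty=\inf_TE_T$.

Let $\sigma_D$ be the $N$th singular value of
\[
[\,S\ \ GS\ \cdots\ G^{D-1}S\,],
\]
taken as zero if there are fewer than $N$ columns. The \emph{controllability index} $\ell$ of the global model is the least $D$ with $\sigma_D>0$. We write $L=N/M$, so that $\ell\ge L$.

\section{Spectral Conditions for Steering}

Let $\chi(s,\lambda)=\det(sI-A_\lambda)$, and let $\chi_1,\chi_2,\dots$ be its distinct irreducible factors over $\CC$. Put $n_j=\deg_s\chi_j$ and $m_j=\deg_\lambda\chi_j$. Since $\chi$ is monic in $s$, each $n_j$ is positive. A factor with $m_j=0$ would be a network-invariant mode, so each $m_j$ is positive too.

\begin{definition}
The \emph{modal load} of the subsystem is $\kappa=\max_j n_j/m_j$. Its \emph{spectral curve} $X$ is the disjoint union of the compact Riemann surfaces $X_j$ of the factors $\chi_j$.
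\end{definition}

On $X_j$, the coordinates $s$ and $\lambda$ are meromorphic functions of degrees $m_j$ and $n_j$, respectively. Solving a linear system over the function field of $X_j$ gives a meromorphic row vector $w$ with $wA_\lambda=sw$ and $we=1$, for some coordinate vector $e$. Let $Z\subset X$ be the finite set of poles of $s$, $\lambda$ and these vectors $w$.

The first lemma shows that any way of steering the network produces a function on $X$ with many zeros.

\begin{lemma}\label{lem:det}
Suppose $I=\cB P(s)+(\cA-s)Q(s)$ for entire matrix functions $P,Q$, and let $\lambda_0$ not be an eigenvalue of $G$. On $X_j$, put $P_1=(I_M\otimes wB)P(s)(I_N\otimes e)$ and
\[
\Delta=\det\big(I_M-(\lambda-\lambda_0)P_1(G-\lambda_0)^{-1}S\big).
\]
On $X_j\setminus Z$, the function $\Delta$ is a holomorphic multiple of $\det(G-\lambda)$, and it equals $1$ where $\lambda=\lambda_0$.
\end{lemma}

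\begin{IEEEproof}
We have $(I\otimes w)(\cA-s)=(G-\lambda)(I\otimes wBC)$. Multiplying the hypothesis by $I\otimes w$ on the left and $I\otimes e$ on the right therefore gives $I=SP_1+(G-\lambda)Q_1$, with $Q_1$ holomorphic off $Z$. Hence
\begin{multline*}
I-(\lambda-\lambda_0)SP_1(G-\lambda_0)^{-1}\\
=(G-\lambda)\big(I+(\lambda-\lambda_0)Q_1\big)(G-\lambda_0)^{-1}.
\end{multline*}
The determinant of the left side is $\Delta$.
\end{IEEEproof}

Inputs will be built from multiples of $\chi$ that have a long gap in their powers of $\lambda$.

\begin{definition}
A \emph{multiplier of type $(a,b)$} is a pair $\theta\in\CC[s,\lambda]$, $\rho\in\lambda^{-b}\CC[s,\lambda^{-1}]$, both of degree at most $a$ in $s$, such that $\theta-\rho=\chi\eta$ for some $\eta\in\CC[s,\lambda,\lambda^{-1}]$.
\end{definition}

The componentwise product of two multipliers is a multiplier, and the types add.

\begin{lemma}\label{lem:input}
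Let $(\theta,\rho)$ be a multiplier of type $(a,b)$, and let $f(\lambda)=\sum_{i<b}f_i\lambda^i$ with $f_i\in\CC^M\otimes\CC^n$. Define
\begin{equation}\label{eq:input}
\hat u(s)=-\frac1{2\pi\mathrm i}\oint(\theta-\rho)\big(I_M\otimes C(s-A_\lambda)^{-1}\big)f\,d\lambda ,
\end{equation}
where the contour is any circle about the origin. Then $\hat u=\sum_{j<a}\hat u_js^j$ is a polynomial, and
\begin{equation}\label{eq:reach}
\sum_j\cA^j\cB\hat u_j=\theta(\cA,\cG)\sum_i(G^iS\otimes I_n)f_i .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $y=\eta\,(I\otimes\operatorname{adj}(s-A_\lambda))f$. This is a Laurent polynomial in $\lambda$, and a polynomial of degree less than $a$ in $s$. Let $y_+$ be its part with nonnegative powers of $\lambda$, and $y_{-1}$ its coefficient of $\lambda^{-1}$. Then $\hat u=-(I\otimes C)y_{-1}$.

We have $(\theta-\rho)f=(I\otimes(s-A-\lambda BC))y$, and $\rho f$ contains only negative powers of $\lambda$. Keeping the nonnegative powers gives
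\[
\theta f=(I\otimes(s-A_\lambda))y_++(I\otimes B)\hat u .
\]
Now apply the linear map $s^j\lambda^iz\mapsto\cA^j\cG^i(S\otimes I)z$. It annihilates the term containing $y_+$, because $\cA(S\otimes I)=S\otimes A+GS\otimes BC$. What remains is \eqref{eq:reach}.
\end{IEEEproof}

To find multipliers, let $Y\subset\mathbb P^1\times\mathbb P^1$ be the projective curve defined by $\chi$, with its multiplicities. Let $\cO(a,-b)$ be the line bundle of functions with a pole of order at most $a$ along $s=\infty$ and a zero of order at least $b$ along $\lambda=\infty$. Its restriction to $Y$ is written $\cO_Y(a,-b)$.

\begin{lemma}\label{lem:alg}
1) For $a\ge n$, each global section of $\cO_Y(a,-b)$ is represented by a multiplier of type $(a,b)$.

2) For each $\epsilon>0$ there are positive integers $a,b$ with $a/b\le\kappa+\epsilon$, multipliers $(\theta_i,\rho_i)$ of type $(a,b)$, and polynomials $\psi_i$, $i=1,\dots,r$, such that $\sum_i\theta_i\psi_i\equiv1$ modulo $\chi$.
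\end{lemma}

\begin{IEEEproof}
On each of the charts $\lambda\ne\infty$ and $\lambda\ne0$, the obstruction to lifting a section from $Y$ lies in $H^1(\mathbb P^1\times\mathbb A^1,\cO(a-n))=0$. The two lifts are $\theta$ and $\rho$. They agree on $Y$ over the overlap, so $\chi$ divides their difference. This proves 1).

For 2), take $\kappa<a/b\le\kappa+\epsilon$. The pullback of $\cO_Y(a,-b)$ to $X_j$ has degree $am_j-bn_j>0$. The bundle is therefore ample \cite[Ex.~III.5.7, Cor.~IV.3.3]{hart}. After replacing $(a,b)$ by a multiple, we have $a\ge n$ and the bundle is generated by finitely many global sections. The corresponding $\theta_i$ and $\chi$ have no common zero in $\CC^2$, and the Nullstellensatz provides the $\psi_i$.
\end{IEEEproof}

\section{Two Scenarios for the Growth of Control Energy}

Two scenarios are distinguished. When the horizon is fixed, the cost comes from the number of derivatives that the input must carry, and only the degrees $n_j,m_j$ matter. When the horizon is unrestricted, the cost comes from distinguishing decaying modes, and the conformal geometry of $X$ matters.

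\subsection{Scenarios with a Fixed Horizon}

The following theorem places no condition on the eigenstructure of $G$ or on the actuation locations.

\begin{theorem}\label{th:fixed}
Fix a subsystem without network-invariant modes, and numbers $R,T,\epsilon>0$. There is a constant $c$ such that every controllable global model with $\|G\|\le R$ and $\|S\|\le1$ satisfies, for all $D\ge\ell$,
\begin{align}
\log E_T&\ge2\kappa\,\ell\log\ell-c\ell ,\label{eq:low}\\
\log E_T&\le2(\kappa+\epsilon)D\log D+2\log(1/\sigma_D)+cD .\label{eq:up}
\end{align}
In particular,
\[
\log E_T=(2\kappa+o(1))\,\ell\log\ell
\]
along any sequence of such models for which $\ell\to\infty$ and $\sigma_D\ge e^{-o(\ell\log\ell)}$ for some $D=(1+o(1))\ell$.
\end{theorem}

\begin{IEEEproof}
\emph{Lower bound.} We may assume that $(\cA,\cB)$ is controllable, with index $J$. We claim that
\begin{equation}\label{eq:index}
J\ge\kappa\ell-c .
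\end{equation}
Changes of state and input coordinates in $(G,S)$ induce such changes in $(\cA,\cB)$. A feedback $G\to G+SK$ induces the feedback $\cA\to\cA+\cB(K\otimes C)$. None of these operations alters $J$. By Brunovsk\'y's theorem \cite{brun}, they split $(G,S)$ into independent single-input chains, the longest of size $\ell$. The network splits accordingly. For \eqref{eq:index} it thus suffices to treat $M=1$ and $N=\ell$. By a further feedback, we may assume that no eigenvalue of $G$ lies in $\lambda(Z)$.

Write $I=\sum_{i<J}\cA^i\cB P^{(i)}$. Then Lemma~\ref{lem:det} applies with $P(s)=\sum_iP^{(i)}s^i$. Choose $\lambda_0\notin\lambda(Z)$, so that $\Delta\not\equiv0$ on $X_j$. The function $\Delta$ has at least $n_j\ell$ zeros. Since $M=1$, its definition shows that it has at most $m_j(J-1)+c$ poles. The two counts are equal on a compact surface, and \eqref{eq:index} follows.

Return to the original network. By \eqref{eq:index}, there are an integer $J_0=\kappa\ell-O(1)$, $J_0\ge0$, and a unit vector $\xi$ with $\xi^\top\cA^i\cB=0$ for $i<J_0$. The exponential series gives $\|\xi^\top e^{t\cA}\cB\|\le c^{J_0+1}/J_0!$ on $[0,T]$. Since $E_T\ge1/(\xi^\top W_T\xi)$, we obtain \eqref{eq:low}.

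\emph{Upper bound.} Take the multipliers of Lemma~\ref{lem:alg}, and put $k=\lceil D/b\rceil$. For a word $\mathbf i\in\{1,\dots,r\}^k$, let $\theta_{\mathbf i},\rho_{\mathbf i},\psi_{\mathbf i}$ denote the corresponding products. The Cayley--Hamilton theorem over $\CC[\lambda]$ gives $\chi(\cA,\cG)=0$. Hence every state $x$ satisfies
\[
x=\sum_{\mathbf i}\theta_{\mathbf i}(\cA,\cG)\,\psi_{\mathbf i}(\cA,\cG)x .
\]
Each vector $\psi_{\mathbf i}(\cA,\cG)x$ has the form $\sum_{j<D}(G^jS\otimes I)f_j$ with $\|f_j\|\le c^k\|x\|/\sigma_D$. Apply Lemma~\ref{lem:input} with the multiplier $(\theta_{\mathbf i},\rho_{\mathbf i})$, whose type is $(ka,kb)$. By telescoping, $(\theta_{\mathbf i}-\rho_{\mathbf i})/\chi$ is a sum of $k$ products of $k$ factors from a fixed finite list. Its coefficients therefore have absolute sum at most $c^k$. Summing over the $r^k$ words and putting $J_1=ka$, we get
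\begin{equation}\label{eq:poly}
x=\sum_{j<J_1}\cA^j\cB\hat u_j,\qquad\sum_j\|\hat u_j\|\le c^D\|x\|/\sigma_D .
\end{equation}

Let $\tau=\min\{T,1/(3\alpha)\}$. Let $\phi$ be the probability density on $[0,\tau]$ proportional to $t^{J_1}(\tau-t)^{J_1}$. The matrix $\Phi=\int e^{t\cA}\phi(t)\,dt$ satisfies $\|\Phi-I\|<1/2$. Integration by parts shows that the input $u=\sum_j(-1)^j\phi^{(j)}\hat u_j$ reaches $\Phi x$. Cauchy's estimates give $|\phi^{(j)}|\le c^{J_1}j!$. Thus $E_T\le c^D(J_1!)^2/\sigma_D^2$. As $J_1\le(\kappa+\epsilon)D+a$, this proves \eqref{eq:up}. The last assertion follows because $\epsilon$ is arbitrary.
\end{IEEEproof}

\begin{example}\label{ex:layer}
Suppose the nodes fall into $D$ layers according to their distance from the actuated set. Suppose also that each block of $G$ leading from one layer to the next has a right inverse of norm at most $c$. A vector $z$ supported on the first $j+1$ layers is then $Gz'+z''$, where $z',z''$ are supported on the first $j$ layers and have norm $O(\|z\|)$. Hence $\ell=D$ and $\sigma_\ell\ge e^{-O(\ell)}$, so $E_T=\ell^{(2\kappa+o(1))\ell}$. This covers uniform chains actuated at an end, and rectangular lattices of any fixed dimension actuated on a face.
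\end{example}

\begin{example}\label{ex:swap}
A minimal single-input single-output subsystem has $\kappa=n$, whatever its relative degree. A subsystem with two channels, one a single and one a double integrator, has $\chi=(s-\lambda)(s^2-\lambda)$ and $\kappa=2$. Exchanging its two inputs gives $\chi=s^3-\lambda^2$ and $\kappa=3/2$. On the networks of Example~\ref{ex:layer} both wirings are controllable, but the exchange lowers the energy from $\ell^{(4+o(1))\ell}$ to $\ell^{(3+o(1))\ell}$.
\end{example}

In a multi-agent system the output matrix is $C=H\widehat C$, where the protocol $H$ can be designed \cite{xr}. The best modal load can then be identified.

\begin{corollary}\label{cor:design}
Let $(\widehat C,A,B)$ be minimal, with transfer matrix of normal rank $d$. Every protocol without network-invariant modes has $\kappa\ge n/d$. All protocols outside a proper algebraic set have no such modes and satisfy $\kappa=n/d$.
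\end{corollary}

\begin{IEEEproof}
We have $\chi=\det(s-A)\det(I-\lambda H\widehat C(s-A)^{-1}B)$. So $\deg_\lambda\chi\le d$, with equality for generic $H$. Adding the degrees of the factors gives $n\le\kappa d$.

We claim that $\Pi(s,K)=\det(s-A-BK\widehat C)$ is irreducible. Otherwise $\Pi=\Pi_1\Pi_2$, with both factors monic of positive degree in $s$. Since $\Pi$ is affine along each rank-one direction in $K$, each such direction leaves $\Pi_1$ or $\Pi_2$ unchanged. The directions leaving a given factor unchanged form a linear space. The matrices of rank at most one form an irreducible variety that spans all matrices, so one factor is independent of $K$. Its roots are fixed under every output feedback, contrary to minimality.

The substitution $K=\lambda H$ is invertible over $\CC[\lambda,\lambda^{-1}]$. By Gauss's lemma, $\Pi(s,\lambda H)$ is thus irreducible over the field $\CC(H)$. Its absolutely irreducible factors are Galois conjugate and have equal degrees, whose ratio must be $n/d$. By the Bertini--Noether theorem \cite{fj}, these factors remain irreducible and keep their degrees when $H$ is specialized outside a proper algebraic set.
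\end{IEEEproof}

\subsection{Scenarios with an Unrestricted Horizon}

We now consider a sequence of global models with symmetric $G$ and $L=N/M\to\infty$. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $G$, with orthonormal eigenvectors $v_i$. We assume that $\frac1N\sum_i\delta_{\lambda_i}$ converges weakly to a measure $\nu$, and put
\[
h(z)=\int\log|z-t|\,d\nu(t).
\]
Standard facts of potential theory are used freely, see \cite{rans}.

Let $X_-=\{p\in X:\operatorname{Re}s(p)<0\}$ be the stable half of the spectral curve. Let $g(p,q)$ be its Green function, taken as zero unless $p$ and $q$ lie in the same component of $X_-$.

\begin{definition}
The \emph{energy exponent} is $\gamma=\sup_{p\in X_-}U(p)$, where
\[
U(p)=\int\sum_{q:\,\lambda(q)=t}g(p,q)\,d\nu(t)
\]
and the points $q\in X$ are counted with multiplicity.
\end{definition}

Thus $U$ is the Green potential of the lift $\mu$ of $\nu$ to $X$. The exponent is positive exactly when $A_t$ has an eigenvalue in the open left half-plane for a set of $t$ of positive $\nu$-measure. It will be attained under a condition on the global model alone.

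\begin{definition}\label{def:bal}
The sequence is \emph{balanced} if $h$ is finite and continuous, $L/\log N\to\infty$, and there are $\CC^M$-valued polynomials $F_i(z)=\sum_jF_{ij}z^j$ of degree at most $(1+o(1))L$ with $\sum_jG^jSF_{ij}=v_i$ and
\begin{equation}\label{eq:bal}
\tfrac1L\log\|F_i(z)\|\le h(z)-h(\lambda_i)+o(1).
\end{equation}
The error terms are uniform in $i$ and for $z$ in compact sets.
\end{definition}

\begin{theorem}\label{th:free}
Fix a subsystem without network-invariant modes. Consider global models with $G$ symmetric, $\|G\|\le R$, $\|S\|\le1$, $N/M\to\infty$, and limiting eigenvalue distribution $\nu$. Then
\[
\liminf\frac MN\log(1+E_\infty)\ge2\gamma .
\]
If the sequence is balanced, the limit exists and equals $2\gamma$.
\end{theorem}

The upper bound needs multipliers of nearly optimal modulus. For a multiplier of type $(a,b)$, write $\tilde\theta=\theta/(\alpha-s)^a$ and $\tilde\rho=\rho/(\alpha-s)^a$.

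\begin{lemma}\label{lem:an}
Let $h$ be finite and continuous. Then $\gamma<\infty$, and for each $t\in[-R,R]$ and $\epsilon>0$ there is a multiplier, of some type $(a,b)$, such that
\begin{enumerate}
\item $\frac1b\log|\tilde\theta(s,\lambda)|\le-h(\lambda)+\epsilon$ whenever $\chi(s,\lambda)=0$ and $\operatorname{Re}s=0$;
\item $\frac1b\log|\tilde\theta(s,t)|\ge-h(t)-\gamma-\epsilon$ for every eigenvalue $s$ of $A_t$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
It suffices to obtain the claims with $4\epsilon$ in place of $\epsilon$. Put $\omega=(\alpha+s)/(\alpha-s)$ and $X^\tau=\{p\in X:|\omega|<\tau\}$, so that $X^1=X_-$. Let $U_\tau$ be the Green potential of $\mu$ on $X^\tau$.

\emph{Step 1: enlarging the domain.} The measure $\mu$ has the continuous local potential $h\circ\lambda$ near its support. Summing local potentials over the fibres of $\omega$ shows that the compactly supported measure $\omega_*\mu$ has a continuous logarithmic potential. Its Green potential $V_\tau$ in the disc of radius $\tau$ is the difference between this function and its Poisson extension from the boundary. So $V_\tau$ is continuous, and it tends to zero uniformly on the unit circle as $\tau\downarrow1$.

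By subordination of Green functions, $U_\tau\le V_\tau\circ\omega$. In particular $\gamma<\infty$. The function $U_\tau-U$ is harmonic on $X_-$, and so is at most $\max_{|\omega|=1}V_\tau$ there. We can therefore fix $\tau>1$ with
\[
0\le U_\tau\le\gamma+\epsilon\quad\text{on }\{|\omega|\le1\}.
\]

\emph{Step 2: a function of the right modulus.} The function $\mathcal H=-U_\tau-h\circ\lambda$ is harmonic on $X^\tau$ away from the poles of $\lambda$. At those poles $\mathcal H+\log|\lambda|$ is harmonic, so the conjugate periods of $\mathcal H$ around them lie in $2\pi\mathbb Z$.

The surface $X^\tau$ has finitely generated homology and no compact component. It carries holomorphic differentials with arbitrary periods \cite[\S28]{forster}, and hence harmonic functions with arbitrary conjugate periods. Adding a small one to $\mathcal H$ puts all conjugate periods in $2\pi\mathbb Q$. Exponentiating a multiple gives an integer $b_0\ge1$ and a holomorphic $\varphi$ on $X^\tau$ with
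\[
\big|\tfrac1{b_0}\log|\varphi|-\mathcal H\big|\le\epsilon\quad\text{on }\{|\omega|\le1\},
\]
and with $\lambda^{b_0}\varphi$ holomorphic at the poles of $\lambda$.

\emph{Step 3: singular points.} The surface $X$ is the normalization of the reduced curve $Y_{\rm red}$. There is an integer $q\ge1$, given by the conductor, with the following property. A holomorphic function descends to $Y_{\rm red}$ near a singular point if, at all points above it, it agrees to order $q$ with a common constant.

Within $\{|\omega|\le1\}$, let $Z_1$ be the set where $\lambda=t$, and let $Z_0$ consist of the other points above singular points. Put
\[
\delta=\exp\big(-b_0(h(t)+\gamma+3\epsilon)\big).
\]
Then $|\delta/\varphi|<1$ on $Z_1$, so the $q$-jets of $(\delta/\varphi)^k$ at $Z_1$ tend to zero as $k\to\infty$. Finitely many jets can be prescribed freely on an open Riemann surface. For large $k$ there is thus a holomorphic $\psi$ on $X^\tau$ with these jets at $Z_1$, with zero $q$-jets at $Z_0$, and with $|\psi|\le1$ on $\{|\omega|\le1\}$.

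Put $b=kb_0$. The function $\psi\varphi^k$ descends to $Y_{\rm red}$, and so does $\lambda^b\psi\varphi^k$ near $\lambda=\infty$. We obtain a holomorphic section of $\cO(0,-b)$ near $Y_{\rm red}\cap\{|\omega|\le1\}$. Extend it by the constant $\delta^k$ near the finitely many points with $\lambda=t$ and $|\omega|>1$. This section satisfies 1) and 2), with $3\epsilon$ in place of $\epsilon$.

\emph{Step 4: approximation.} As there are no network-invariant modes, $Y\setminus\{s=\alpha\}$ is finite over the $\omega$-line, and hence affine. Its compact subset $\{|\omega|\le1\}$ is polynomially convex, and remains so when finitely many points are added. The Oka--Weil theorem \cite{forstn} states that functions holomorphic near such a set in the reduced curve are uniform limits of regular functions. It applies to our section, since a line bundle on an affine variety is a direct summand of a trivial bundle.

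The expression $|\cdot|\,e^{bh(\lambda)}$ is a continuous norm on $\cO(0,-b)$. A close regular approximation therefore satisfies 1) and 2) with $4\epsilon$. By affineness, it lifts from the reduced curve to $Y\setminus\{s=\alpha\}$. After multiplication by $(\alpha-s)^a$ with $a$ large, it extends to a section of $\cO_Y(a,-b)$ \cite[Lemma~II.5.14]{hart}. Lemma~\ref{lem:alg} gives the multiplier.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:free}]
\emph{Lower bound.} We may assume $E_T<\infty$. Lemma~\ref{lem:det} applies with
\[
P(s)=\int_0^Te^{st}\cB^\top e^{t\cA^\top}W_T^{-1}dt ,
\]
because $e^{t\cA}-e^{st}I$ is $\cA-s$ times an entire function of $s$. By the Cauchy--Schwarz inequality, $\|P(s)\|^2\le E_T/(2|\operatorname{Re}s|)$ for $\operatorname{Re}s<0$.

Fix $p\in X_-\setminus Z$ with $\lambda_0=\lambda(p)$ not real, so that $\|(G-\lambda_0)^{-1}\|\le c$. Fix a relatively compact domain $\Omega\subset X_-\setminus Z$ containing $p$. On $\Omega$ we have $|\Delta|^2\le(c(1+E_T))^M$, with $c$ independent of $T$. Also $\Delta(p)=1$, and $\Delta$ vanishes on the zeros of $\det(G-\lambda)$. Jensen's inequality on $\Omega$ gives
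\[
\sum_{i=1}^N\ \sum_{q:\,\lambda(q)=\lambda_i}g_\Omega(p,q)\le\frac M2\log\big(c(1+E_T)\big).
\]
Take the infimum over $T$, divide by $N$, and pass to the limit along the sequence. The inner sum is a nonnegative lower semicontinuous function of $\lambda_i$, so its average has lower limit at least its $\nu$-integral.

Now let $\Omega$ exhaust the component of $p$ in $X_-\setminus Z$. Finite sets are polar, so $g_\Omega\uparrow g$, and the lower limit in the theorem is at least $2U(p)$. The admissible points $p$ are dense and $U$ is lower semicontinuous. This gives $2\gamma$.

\emph{Upper bound.} Fix $\epsilon\in(0,1)$. Below, the constants in $O(\epsilon)$ depend only on $\gamma$ and $\max_{[-R,R]}|h|$. For $t\in[-R,R]$, take the multiplier of Lemma~\ref{lem:an} and put $\Lambda(z)=\tilde\theta(A_z,z)$. Property 2) bounds the spectral radius of $\Lambda(t)^{-1}$. Using a norm adapted to this matrix, and continuity, we get
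\begin{equation}\label{eq:inv}
\|\Lambda(z)^{-k}\|\le c\,e^{kb(h(z)+\gamma+2\epsilon)}\qquad(k\ge1)
\end{equation}
for $z$ in a neighborhood of $t$. Finitely many such neighborhoods cover $[-R,R]$, so only finitely many multipliers are used.

Consider a target $v_i\otimes\xi$ with $\|\xi\|=1$, and a multiplier whose neighborhood contains $\lambda_i$. Put $k=\lceil(1+\epsilon)L/b\rceil$, so that $\deg F_i<kb$ for large $N$. Apply Lemma~\ref{lem:input} to $(\theta^k,\rho^k)$ and
\[
f(\lambda)=F_i(\lambda)\otimes\Lambda(\lambda_i)^{-k}\xi .
\]
By \eqref{eq:bal} and \eqref{eq:inv}, on any fixed compact set and for large $N$,
\begin{equation}\label{eq:f}
\|f(\lambda)\|\le e^{L(h(\lambda)+\gamma+O(\epsilon))}.
\end{equation}
The function $\tilde u=\hat u/(\alpha-s)^{ka}$ is strictly proper. It equals $\int_0^\infty e^{st}u(t)\,dt$, where $u$ is a polynomial times $e^{-\alpha t}$. Since $\alpha>\|\cA\|$, \eqref{eq:reach} gives
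\[
\int_0^\infty e^{t\cA}\cB u\,dt=\tilde\theta(\cA,\cG)^k\big(v_i\otimes\Lambda(\lambda_i)^{-k}\xi\big)=v_i\otimes\xi .
\]

We estimate $\tilde u(s)$ for imaginary $s$ near a point $s_0\in\mathrm i\RR\cup\{\infty\}$. It is given by \eqref{eq:input} with $\tilde\theta^k-\tilde\rho^k$ in place of $\theta-\rho$. Use a large fixed circle $|\lambda|=r$. If $s_0$ is finite, let the circle enclose all roots of the nonzero polynomial $\chi(s_0,\cdot)$. The two terms are treated separately.

On this circle, $|\tilde\rho|\le cr^{-b}$ and $e^h\le2r$, with $c$ independent of $r$. Since $kb\ge(1+\epsilon)L$, we can choose $r$ so that $|\tilde\rho|^ke^{Lh}\le1$ there.

In the term with $\tilde\theta^k$, the only poles inside the circle are roots of $\chi(s,\cdot)$. For $s$ near $s_0=\infty$ there are none, and the term vanishes. For $s$ near a finite $s_0$, contract the contour to small fixed circles about the roots of $\chi(s_0,\cdot)$. By property 1) and continuity, $|\tilde\theta|e^{bh}\le e^{2b\epsilon}$ on these circles. As $h$ attains its minimum on $[-R,R]$, it follows that $|\tilde\theta|^ke^{Lh}\le e^{O(\epsilon)L}$ there.

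On all these contours, $\|(s-A_\lambda)^{-1}\|\le c/(1+|s|)$ for $s$ near $s_0$. By \eqref{eq:f} and compactness of $\mathrm i\RR\cup\{\infty\}$, for large $N$,
\[
\|\tilde u(s)\|\le\frac{e^{L(\gamma+O(\epsilon))}}{1+|s|}\qquad(s\in\mathrm i\RR).
\]
Plancherel's theorem gives $\|u\|_{L^2}\le e^{L(\gamma+O(\epsilon))}$.

Doing this for an orthonormal basis of targets yields a linear map $\mathcal U$ from states to inputs, with $\int_0^\infty e^{t\cA}\cB\,\mathcal U\,dt=I$. The integral over $[0,T]$ tends to $I$ as $T\to\infty$. Hence
\[
E_\infty\le\|\mathcal U\|^2\le Nn\,e^{2L(\gamma+O(\epsilon))}.
\]
Since $\log N=o(L)$ and $\epsilon$ is arbitrary, the proof is complete.
\end{IEEEproof}

\emph{Remark:} A balanced sequence has $\sigma_D\ge e^{-O(L)}$ for some $D=(1+o(1))L$, by \eqref{eq:bal} on the unit circle. Theorem~\ref{th:fixed} then gives $\log E_T=(2\kappa+o(1))L\log L$. Thus the same condition makes both laws exact, for all subsystems without network-invariant modes.

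Balanced sequences are typical, in the following sense.

\begin{theorem}\label{th:random}
Let $M$ be fixed, and let the matrices $G$ be symmetric with $\|G\|\le R$. Assume that 1) consecutive eigenvalues differ by at least $N^{-c}$; 2) the empirical distribution function of the eigenvalues is uniformly within $o(1/\log N)$ of that of $\nu$; and 3) $h$ is finite and continuous. Let $S$ be uniformly distributed among the matrices with orthonormal columns. Then the sequence is almost surely balanced.
\end{theorem}

\begin{IEEEproof}
Two observations are needed. First, the function $t\mapsto\log\max\{|t-\lambda_i|,N^{-c}\}$ has variation $O(\log N)$ on $[-R,R]$. So 1) and 2) give, uniformly in $i$,
\begin{equation}\label{eq:sep}
\frac1N\sum_{l\ne i}\log|\lambda_i-\lambda_l|\ge h(\lambda_i)-o(1).
\end{equation}
Second, suppose that subharmonic functions are at most $h+o(1)$, locally uniformly off $[-R,R]$. They then obey this bound on all compact sets. Indeed, they are locally bounded above by the maximum principle, and one can apply the sub-mean inequality on small discs and the continuity of $h$.

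Write $S=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ standard Gaussian. The rows $r_i=v_i^\top\Gamma$ are independent standard Gaussian vectors. Almost surely, all have norm at most $N$ for large $N$. Then $\|\Gamma\|=e^{o(L)}$, so it suffices to verify Definition~\ref{def:bal} with $\Gamma$ in place of $S$. The required identities become $r_lF_i(\lambda_l)=\delta_{il}$.

\emph{An interpolating function.} The Blaschke factors of the disc $|z|\le N$ are $\beta_l=N(z-\lambda_l)/(N^2-\lambda_lz)$. On compact sets, $|\beta_l|=N^{-1}|z-\lambda_l|(1+O(N^{-2}))$. Start from $\Theta=I_M$. For each $l$ in turn, multiply $\Theta$ on the right by $I-\Pi_l+\beta_l\Pi_l$, where $\Pi_l$ is the orthogonal projector onto the current vector $(r_l\Theta(\lambda_l))^\top$. The resulting Blaschke--Potapov product is real on the real axis and unitary on $|z|=N$. It satisfies
\[
\det\Theta=\prod_l\beta_l,\qquad r_l\Theta(\lambda_l)=0\quad\text{for all }l.
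\]
The rows of the residue of $\Theta^{-1}$ at $\lambda_l$ are multiples of $r_l$. If $\Theta'$ comes from another ordering, $\Theta^{-1}\Theta'$ and its inverse are therefore holomorphic in the disc, and unitary on its boundary. So the ordering changes $\Theta$ only by a constant unitary factor on the right.

Put the index $i$ last. Let $\Theta_i$ be the product before the last step, and let $a_i=r_i\Theta_i(\lambda_i)$. The function
\[
\tilde F_i=\Theta_ia_i^\top/\|a_i\|^2
\]
satisfies $r_l\tilde F_i(\lambda_l)=\delta_{il}$ and $\|\tilde F_i\|\le\|\Theta\|/(|\beta_i|\,\|a_i\|)$.

\emph{Its size.} Since $\Theta_i$ is independent of $r_i$, we have $\|a_i\|\ge N^{-3}\|\Theta_i(\lambda_i)\|$ except with probability $O(N^{-3})$. By the Borel--Cantelli lemma, this almost surely holds for all $i$ and all large $N$. The inequality $\|\Theta_i\|\ge|\det\Theta_i|^{1/M}$ and \eqref{eq:sep} then give
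\begin{equation}\label{eq:ai}
\|a_i\|\ge N^{-L}e^{L(h(\lambda_i)-o(1))}.
\end{equation}

Let $\beta$ be the product of the $\beta_l$ with $l$ divisible by $M$. Then $|\beta|=N^{-L}e^{L(h+o(1))}$ locally uniformly off $[-R,R]$. By the second observation, the upper bound also holds on $[-R,R]$. The residue of $\Theta^{-1}$ at $\lambda_i$ has norm $\|r_i\|/(\|a_i\|\,|\beta_i'(\lambda_i)|)$. By \eqref{eq:ai}, all residues of $\beta\Theta^{-1}$ are therefore at most $e^{o(L)}$ in norm. This function has simple poles, and norm one on $|z|=N$. Subtracting its principal parts and using the maximum principle gives $\|\beta\Theta^{-1}\|\le e^{o(L)}$, locally uniformly off $[-R,R]$. There,
\[
\|\Theta\|\le|\det\Theta|\,\|\Theta^{-1}\|^{M-1}\le N^{-L}e^{L(h+o(1))}.
\]
Together with \eqref{eq:ai}, this proves \eqref{eq:bal} for $\tilde F_i$ off $[-R,R]$. The second observation extends it to all compact sets.

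\emph{Truncation.} On $|z|=N$ we have $\|\tilde F_i\|=1/\|a_i\|\le N^Le^{O(L)}$. Truncate the Taylor series of $\tilde F_i$ at degree $\lceil L+L/\sqrt{\log N}\rceil$. By Cauchy's estimates, the error on compact sets is at most $\exp(-L\sqrt{\log N}+O(L))$. The matrix of interpolation values of the truncations differs from $I_N$ by an error of the same form. Recombining the truncations by the inverse of this matrix gives polynomials $F_i$ that interpolate exactly and still satisfy \eqref{eq:bal}.
\end{IEEEproof}

The next two examples have inputs at individual nodes, as in \cite{xr}.

\begin{example}
Let $G$ be drawn from the Gaussian orthogonal ensemble, scaled so that $\nu$ is the semicircle law on $[-2,2]$. Actuate the first $M$ nodes, with $M$ fixed. The eigenvector matrix is uniformly distributed and independent of the eigenvalues, so the rows $v_i^\top S$ have the same law as in Theorem~\ref{th:random}. The eigenvalue hypotheses hold with probability tending to one \cite{eyy,ntv}. Hence $\frac MN\log(1+E_\infty)\to2\gamma$ in probability, for every subsystem without network-invariant modes.

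For scalar nodes with $A=-a\le-2$ and $B=C=1$, the Green function of the half-plane gives $\gamma=\max_{|t|\le2}\,[h(2a-t)-h(t)]$. Here $h(t)=t^2/4-1/2$ on $[-2,2]$, and $h(\zeta+\zeta^{-1})=\log\zeta+\zeta^{-2}/2$ for $\zeta\ge1$. Maximizing yields
\[
\gamma=\operatorname{arsinh}a+a\big(\sqrt{a^2+1}-a\big).
\]
This proves the exponential scaling reported in \cite{yan} for this ensemble, and supplies its constant.
\end{example}

\begin{example}
Let $-G$ be the Laplacian of a path, and let $M=o(N/\log N)$. Then $\nu$ is the arcsine law on $[-4,0]$, where $h=0$. Actuate $\lfloor M/2\rfloor$ pairs of adjacent nodes, and also one end node if $M$ is odd. Space them so that every node is within distance $L+O(1)$ of an actuated one.

The recurrence $e_{j+1}=(G+2)e_j-e_{j-1}$, with $e_0=e_1$ at the end, expresses each coordinate vector through the actuated ones. The coefficients are combinations of Chebyshev polynomials in $G$, of degree at most $L+O(1)$ and of size $O(N)$ on $[-4,0]$. The Bernstein--Walsh inequality gives \eqref{eq:bal}. The placement is thus balanced, and no other placement has a smaller exponent. For single integrators $\gamma=h(4)$, and the least energy over all placements is
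\[
E_\infty=(3+2\sqrt2)^{(2+o(1))N/M}.
\]
\end{example}

\subsection{Discussion}

The two laws have several implications for the modal picture of \cite{xr}.
\begin{itemize}
\item A network-invariant mode is the limiting case $m_j=0$ of a barrier that every component of the spectral curve presents. A component contributes $n_j$ modes per node but offers only $m_j$ channels per input port. The worst ratio sets the fixed-horizon cost.
\item If the horizon and the energy are both capped, \eqref{eq:low} bounds $\ell$. A positive fraction of the nodes must then be actuated, even without network-invariant modes.
\item Two modes with the same $s$ and different $\lambda$ are different points of $X$, between which $g$ is finite. This is the quantitative sense in which special-repeat modes are harmless. The relevant distance between modes is measured on the curve rather than in the complex plane.
\item Under the hypotheses of Theorem~\ref{th:random}, optimizing the input matrix cannot improve either leading exponent over a random choice. Changing the interface can (Example~\ref{ex:swap} and Corollary~\ref{cor:design}).
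\item We have not shown that sparse or unweighted random graphs with individually actuated nodes are balanced. The lower bounds apply to them under the stated norm and convergence assumptions, but their sharpness there remains open.
\end{itemize}

\end{document}
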